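\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}

\title{Cumulative Prospect Theory in Reinforcement Learning:\\ Control Is Easier than Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cumulative prospect theory (CPT) gives large weight to rare outcomes, which makes the CPT-value of a policy expensive to estimate. For Prelec's weight function, no polynomial number of samples suffices. We show that finding an optimal policy can be much cheaper. In a finite communicating Markov decision process with noisy rewards and a sufficiently long effective horizon $H$, we learn a policy that is $\eps$-optimal among \emph{all} history-dependent randomized policies from $\widetilde O(H^2/\eps^2)$ transitions. The omitted factors are polynomial in the size, diameter and inverse noise level of the process. The dependence on $H$ and $\eps$ is the optimal one for expected reward. It holds for Tversky--Kahneman and Prelec weights, and for conditional value-at-risk the bound is polylogarithmic in the inverse risk level. Transition probabilities may be arbitrarily small, and policies need not mix. In the same class of processes, evaluating one given policy takes superpolynomially many samples. Control also becomes superpolynomial if communication, reward noise or the horizon condition is dropped.
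\end{abstract}

\section{Introduction}

People who use a system often judge it by events that seldom happen. A commuter may care more about one morning of gridlock than about a small change in the average delay. Cumulative prospect theory (CPT) \cite{TK} models this by passing tail probabilities through weight functions that are very steep near zero. Prashanth, Jie, Fu, Marcus and Szepesv\'ari \cite{PJFMS} proposed the CPT-value of the return as an objective for reinforcement learning (RL). They studied two problems: \emph{prediction}, which is to estimate the CPT-value of a given policy, and \emph{control}, which is to optimize it.

Their estimator needs $O(\eps^{-2/\eta})$ returns when the weights are H\"older continuous of order $\eta$. Their control algorithm calls this estimator at each iteration and converges asymptotically to stationary points. The cost of finding a globally optimal policy was left open. Moreover, Prelec's weight function \cite{Prelec}, one of the two that they discuss, is not H\"older continuous of any order. The obstacle looks fundamental. A transition too rare to appear in the data can still carry substantial weight in the objective.

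\paragraph{Our contributions:}
We show that control escapes this obstacle when mistakes can be undone and rewards are noisy. We consider discounted Markov decision processes (MDPs) of finite diameter whose rewards have positive variance. The effective horizon $H=1/(1-\gamma)$ must exceed a polynomial in the diameter, the inverse noise level and a logarithmic term.

Our main result (Theorem~\ref{thm:main}) is that $\widetilde O(H^2/\eps^2)$ transitions yield a globally $\eps$-optimal policy and the optimal CPT-value. The weights affect the bound only through the logarithm of their inverse modulus of continuity. The same data serve all utilities and weights, so preferences may be specified after sampling. Prediction in the same class of MDPs needs superpolynomially many transitions for Prelec weights (Proposition~\ref{prop:pred}).

The main result follows from a robustness property of these MDPs (Theorem~\ref{thm:transfer}). Every policy can be replaced by a single policy whose return, in all nearby models, stochastically dominates the original return up to a shift of $\eps$ and a probability $\alpha$. The permitted model error shrinks only polylogarithmically with $\alpha$. It can therefore be far larger than the tail probabilities being protected.

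For context, later work has refined the concentration bounds for the empirical CPT-value \cite{PB}. Lepel and Barakat \cite{LB} bound the cost of reaching a stationary point by policy gradients, for weights with Lipschitz derivatives. For conditional value-at-risk (CVaR) at level $\alpha_0$, the minimax regret in general episodic MDPs grows as $\alpha_0^{-1/2}$ \cite{WKS,Chen}. For expected discounted reward, the rate $\widetilde O(H^2/\eps^2)$ is known in weakly communicating MDPs \cite{ZC}.

The closest global guarantee that we know of is due to Bastani et al.\ \cite{BMSX}, who treat distorted expectations in general episodic MDPs. Our result differs in two ways: (i) their bound grows with the Lipschitz constant of the weight function, which is infinite for both standard CPT families; (ii) we impose structure on the MDP, which Proposition~\ref{prop:need} shows to be unavoidable. The closest phenomenon appears in Huang, Lam and Liu \cite{HLL}. They show that missing tail data have little effect on large deviations of light-tailed i.i.d.\ sums. There is no controller in their setting, and prediction itself is easy.

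Section~\ref{sec:cpt} gives the model, and Section~\ref{sec:est} gives the lower bound for prediction. Section~\ref{sec:opt} presents the control algorithm and its guarantee. Section~\ref{sec:lower} gives lower bounds for control, and Section~\ref{sec:concl} concludes. The proofs are in Appendices~\ref{app:transfer}--\ref{app:lower}.

\section{CPT-value}\label{sec:cpt}

An MDP has finite sets $\cS$ of states, $\cA$ of actions and $\cR\subset[0,1]$ of rewards. Taking action $a$ in state $s$ produces an \emph{outcome} $o=(r,s')$ with unknown probability $P(o\mid s,a)$. Let $d=|\cR||\cS|$ be the number of outcomes. The initial state $s_0$ and the discount factor $\gamma$ are fixed, and the return is
\[
X=\sum_{t\ge0}\gamma^tR_t\in[0,H],\qquad H=\frac1{1-\gamma}.
\]
A policy maps histories to distributions over actions. We also describe policies that use private random variables. Conditioning on the history turns such a policy into one of the first kind, with the same law under every kernel. We write $\PP_P^\pi$ and $\E_P^\pi$ for probability and expectation under kernel $P$ and policy $\pi$.

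As in \cite{PJFMS}, the CPT-value is
\begin{equation}\label{eq:cpt}
\C(X)=\int_0^\infty w^+\big(\PP(u^+(X)>x)\big)\,dx-\int_0^\infty w^-\big(\PP(u^-(X)>x)\big)\,dx .
\end{equation}
We denote its value under $\PP_P^\pi$ by $\C_P(\pi)$.

\medskip\noindent\textbf{Assumption (A1).}
The utilities $u^\pm:\R\to\R_+$ are continuous, with $u^+$ nondecreasing and $u^-$ nonincreasing. The weights $w^\pm:[0,1]\to[0,1]$ are continuous and nondecreasing, with $w^\pm(0)=0$ and $w^\pm(1)=1$.

\medskip\noindent
Let $M$ bound $u^\pm$ on $[0,H]$. Let $\omega_u$ and $\omega_w$ be common moduli of continuity of $u^\pm$ and of $w^\pm$, respectively.

\medskip\noindent\textbf{Assumption (A2).}
There is an integer $D\ge1$ such that, for all $s,s'$, some policy reaches $s'$ from $s$ in at most $D$ steps on average.

\medskip\noindent\textbf{Assumption (A3).}
There is $\sigma>0$ such that, for all $s,a$,
\[
\sigma_{s,a}^2:=\E\big[\operatorname{Var}(R\mid s,a,s')\,\big|\,s,a\big]\ge\sigma^2 .
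\]

\begin{remark}\textit{(The environment)}
Assumption (A2) bounds the diameter of \cite{JOA}. It allows policies that stay forever in a bad state. Assumption (A3) holds, for example, for Bernoulli rewards that are independent of the next state and have means bounded away from $0$ and $1$. Neither assumption bounds nonzero transition probabilities from below.
\end{remark}

\begin{remark}\textit{(Weights)}
Our examples are the Tversky--Kahneman weight $p^\eta/(p^\eta+(1-p)^\eta)^{1/\eta}$, for those $\eta\in(0,1)$ that make it monotone, and the Prelec weight $\exp(-(\log\frac1p)^\eta)$ with $\eta\in(0,1)$. Lower-tail CVaR at level $\alpha_0$ corresponds to linear utilities, $w^-(p)=\min(p/\alpha_0,1)$ and $w^+(p)=1-w^-(1-p)$.
\end{remark}

\section{CPT-value estimation}\label{sec:est}

A \emph{sample} is one draw from $P(\cdot\mid s,a)$, at a pair that the learner may choose adaptively. Assumptions (A2) and (A3) do not make prediction easy. For $q\in(0,1)$, put
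\[
\Delta_q=\frac H8\Big(w^-(q/4)-w^-(e^{-H/8})\Big).
\]

\begin{proposition}[\textbf{Prediction is hard}]\label{prop:pred}
Let $\gamma\ge1/2$, let $u^\pm(x)=\max\{\pm(x-3H/4),0\}$, and let the weights satisfy (A1). For each $q\in(0,1)$ there are two MDPs with two states, three actions, $D=1$ and $\sigma=1/4$, and a deterministic stationary policy, with the following property. No estimator using at most $1/(4q)$ samples estimates the CPT-value of this policy with error less than $\Delta_q/2$ and probability at least $3/4$ in both MDPs.
\end{proposition}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

For Prelec weights, choose $q$ with $w^-(q/4)=32\eps/H$. When $H$ is large and $Hw^-(e^{-H/8})/8\le\eps\le1$, accuracy $\eps$ requires
\begin{equation}\label{eq:superpoly}
\tfrac1{16}\exp\Big(\big(\log\tfrac{H}{32\eps}\big)^{1/\eta}\Big)
\end{equation}
samples. This grows faster than every power of $H/\eps$. For CVaR with $2e^{-H/8}\le\alpha_0<1/4$, even an error below $H/32$ requires $1/(16\alpha_0)$ samples.

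\section{Pessimistic algorithm for CPT optimization}\label{sec:opt}

\paragraph{Optimization objective:}
We seek a policy whose value is close to
\[
\C^*=\max_\pi\C_P(\pi),
\]
where $\pi$ ranges over all history-dependent randomized policies. This set is compact in the product topology, and $\pi\mapsto\C_Q(\pi)$ is continuous for each kernel $Q$. Hence this maximum and the one below are attained.

\subsection{Algorithm}

The policy in Proposition~\ref{prop:pred} is optimal in one of the two MDPs and poor in the other. An arbitrary optimal policy of a fitted model is therefore not good enough. We instead optimize against a confidence set, as in robust dynamic programming \cite{Iyengar,NE}.

\medskip\noindent\textbf{Algorithm 1.} Input: a sample size $n$ and a confidence parameter $\delta$.
\begin{enumerate}
\item Draw $n$ samples at each pair $(s,a)$, and let $\widehat P$ be the empirical kernel.
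\item Put $\iota=\log(2d|\cS||\cA|/\delta)$. Let $\cQ$ be the set of kernels $Q$ with $|Q^{1/2}-\widehat P^{1/2}|\le\sqrt{\iota/n}$ in every entry.
\item Return $\widehat\C=\max_\pi\inf_{Q\in\cQ}\C_Q(\pi)$ and a maximizer $\widehat\pi$.
\end{enumerate}

\subsection{Robustness result}

We must show that some nearly optimal policy does well throughout $\cQ$. For $\eps,\alpha\in(0,1)$, define
\[
\Gamma=\frac D\sigma\log\frac{4H}{\eps\alpha}.
\]

\begin{theorem}[\textbf{Robust stochastic dominance}]\label{thm:transfer}
There is an absolute constant $K$ with the following property. Let $P$ satisfy (A2) and (A3), and suppose that
\[
H\ge\Gamma^K,\qquad 0<\beta\le\frac{\eps}{\Gamma^KH\sqrt d}.
\]
For every policy $\pi$ there is a policy $\pi'$ such that
\begin{equation}\label{eq:dom}
\PP_Q^{\pi'}(X>x-\eps)\ \ge\ \PP_P^{\pi}(X>x)-\alpha
\end{equation}
for all $x\in\R$ and all kernels $Q$ with $|\sqrt Q-\sqrt P|\le\beta$ in every entry.
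\end{theorem}
\begin{proof}See Appendix~\ref{app:transfer}.\end{proof}

The kernel $Q$ may allow transitions that are impossible under $P$, with probabilities far above $\alpha$. The proof uses the minimax theorem to pass to expected utility, and then rests on two observations. A rare piece of good luck cannot be worth much, because the agent can obtain an equal advantage from ordinary noise with fair probability. A rare piece of bad luck cannot cost much, because the agent can recover and spread the loss over many later rewards, where it is hard to distinguish from noise.

\subsection{Sample complexity result}

\begin{theorem}[\textbf{Sample complexity of control}]\label{thm:main}
Assume (A2) and (A3), and let $\eps,\alpha,\delta\in(0,1)$. Suppose that
\[
H\ge\Gamma^K,\qquad n\ge4\,\Gamma^{2K}\,\frac{dH^2}{\eps^2}\,\log\frac{2d|\cS||\cA|}{\delta}.
\]
With probability at least $1-\delta$, simultaneously for all utilities and weights satisfying (A1), the output of Algorithm~1 satisfies
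\[
\C^*\ \ge\ \C_P(\widehat\pi)\ \ge\ \widehat\C\ \ge\ \C^*-2\omega_u(\eps)-2M\omega_w(\alpha).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{corollary}\label{cor:weights}
Assume (A1)--(A3). Let the utilities be $1$-Lipschitz and vanish at a reference point in $[0,H]$. Put
\[
\Lambda=\begin{cases}
\log(4H/\eps)&\text{for H\"older weights, including Tversky--Kahneman},\\
(\log(4H/\eps))^{1/\eta}&\text{for Prelec weights},\\
\log(4H/(\eps\alpha_0))&\text{for CVaR at level }\alpha_0.
\end{cases}
\]
If $H\ge\operatorname{poly}(D\Lambda/\sigma)$, then Algorithm~1 finds a $4\eps$-optimal policy with probability at least $1-\delta$ from
\[
\operatorname{poly}(D\Lambda/\sigma)\;|\cR||\cS|^2|\cA|\;\frac{H^2}{\eps^2}\,\log\frac{2d|\cS||\cA|}{\delta}
\]
samples. The degrees of the polynomials are absolute. Their coefficients depend only on the H\"older parameters or on $\eta$, and are absolute for CVaR.
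\end{corollary}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

For instance, fix $D$, $\sigma$ and the size of the MDP, and let $\eps=1/H$. With Prelec weights, control takes $\widetilde O(H^4)$ samples, whereas prediction takes the superpolynomial number \eqref{eq:superpoly}. For CVaR at level $e^{-H^c}$, with $c>0$ a small absolute constant, control takes $\operatorname{poly}(H)$ samples and prediction takes $\Omega(e^{H^c})$.

\begin{remark}\textit{(Risk still matters)}
A long horizon does not reduce the problem to expected reward. With one state and two actions of equal mean and different variance, the two constant policies have CVaR values that differ by order $\sqrt H$ at any fixed level in $(0,1)$. Our error is $O(\eps)$ with $\eps<1$.
\end{remark}

\begin{remark}\textit{(Other sampling and reward models)}
A simulator is not essential. In an unknown MDP of diameter $D$, a prescribed collection of $N$ samples can be gathered with high probability along one trajectory of length $\widetilde O(ND+D^{3/2}|\cS|^2|\cA|)$ \cite{TPVL}. Arbitrary reward laws on $[0,1]$ can be handled by rounding down to multiples of $\eps/H$. This changes returns by at most $\eps$ and $\sigma$ by at most $\eps/H$, and the rate becomes $\widetilde O(H^3/\eps^3)$.
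\end{remark}

\section{Lower bounds for CPT optimization}\label{sec:lower}

\begin{proposition}[\textbf{Each condition is needed}]\label{prop:need}
Take $\gamma$, $u^\pm$, $w^\pm$ and $q$ as in Proposition~\ref{prop:pred}. In each case below there is a pair of two-state MDPs such that every learner using at most $1/(4q)$ samples, in one of the two and with probability greater than $1/4$, returns a policy whose suboptimality is at least
\begin{enumerate}
\item[(i)] $\Delta_q$, where the MDPs satisfy (A3) with $\sigma=1/4$ but not (A2);
\item[(ii)] $\frac14w^-(q/2)$, where they satisfy (A2) with $D=1$ but not (A3);
\item[(iii)] $\frac18w^-(2^{-k-1}q)$ with $k=\lceil H\log4H\rceil$, where they satisfy both, with $D=1$ and $\sigma=1/4$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

For Prelec weights, (i) and (ii) rule out polynomial sample complexity without (A2) or without (A3). Part (iii) rules it out when $H$ is fixed and $\eps\to0$, so some condition linking $H$ to $\eps$ is also needed.

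\begin{proposition}[\textbf{Optimality in $H$ and $\eps$}]\label{prop:rate}
Let $H\ge200$ and $\eps\le1$. Even for $\C(X)=\E X$, with one state, two actions and $\sigma=1/4$, finding an $\eps$-optimal policy with probability at least $3/4$ requires $H^2/(144\eps^2)$ samples.
\end{proposition}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

In communicating MDPs with noisy rewards and a long horizon, globally optimal CPT control has the same dependence on horizon and accuracy as ordinary RL, up to logarithms. CPT prediction does not. Three questions remain. First, our result concerns samples only, and we give no efficient implementation of step~3 of Algorithm~1. Second, the proof gives a large exponent $K$, which we have not tried to optimize. Third, we do not know whether the quadratic dependence on $|\cS|$ is necessary.

\appendix
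\section*{Appendix}

\section{Proofs for the robustness result}\label{app:transfer}

\subsection{Notation and standard inequalities}

Since $\sigma\le1/2$, we have $\Gamma\ge2$. We write $f\lesssim g$ or $f=O^*(g)$ if $|f|\le\Gamma^cg$ for an absolute constant $c$ that does not depend on $K$. Numerical constants, $D$ and $1/\sigma$ are all $O^*(1)$. The constant $K$ is chosen last. Each of the finitely many quantities below that is $O^*(H^{-1/2})$ or $O^*(\beta\sqrt d\,H/\eps)$ may therefore be assumed smaller than any fixed negative power of $\Gamma$.

Set
\[
\ell=\Big\lceil10\log\frac{4H}{\eps\alpha}\Big\rceil,\qquad
\tau=e^{-\ell},\qquad \rho=\sqrt\tau,\qquad T=\lceil2H\ell\rceil .
\]
Then $\ell\lesssim1$, $T\le3H\ell$, and
\begin{equation}\label{eq:small}
\tau\le\rho/H,\qquad \rho+\tau\le\alpha,\qquad 2\gamma^TH/\eps\le\tau .
\end{equation}

We use three inequalities for a martingale $(S_k)$ with $S_0=0$.
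\begin{itemize}
\item (Azuma--Hoeffding.) If the $k$th increment lies conditionally in an interval of length $c_k$, then $\PP(\sup_kS_k\ge x)\le\exp(-2x^2/\sum_kc_k^2)$.
\item (Freedman \cite{Freedman}.) If the increments are bounded in absolute value by $c$ and their conditional variances sum to at most $v$, then $\PP(\sup_kS_k\ge x)\le\exp(-x^2/(2v+2cx))$.
\item (Davis \cite{Davis}.) $\E\sup_k|S_k|\le c\,\E\big(\sum_k(S_{k+1}-S_k)^2\big)^{1/2}$ for an absolute constant $c$.
\end{itemize}
A nonnegative supermartingale with deterministic $S_0$ satisfies $\PP(\sup_kS_k\ge x)\le S_0/x$. If its values lie in $[\rho,2]$, integration gives
\begin{equation}\label{eq:max}
\E\sup_kS_k\le S_0\big(1+\log(2/\rho)\big)\lesssim S_0 .
\end{equation}

\subsection{An auxiliary expected utility problem}

Fix a nondecreasing, $(2/\eps)$-Lipschitz function $U:\R\to[0,1]$. All bounds below are uniform in $U$. We use the usual state augmentation for expected utility \cite{BR}. A \emph{position} $z=(t,s,c)$ consists of a time, a state and an accumulated reward $c\in\R$. Define
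\[
V(z)=\sup_\pi\E_P^\pi\,U(c+\gamma^tX),
\]
where the process generating $X$ starts in $s$. The outcome $o=(r,s')$ leads to the position $z^o=(t+1,s',c+\gamma^tr)$. Conditioning on the first step gives
\[
V(z)=\max_a\sum_oP(o\mid s,a)V(z^o).
\]
Fix a maximizing action at every position, reachable or not. We call the resulting policy \emph{greedy}.

Let $\E_z$ refer to the greedy policy run under $P$ from $z$. Its positions are $z_0=z,z_1,\dots$, and its final utility is $\mathsf U=U(c+\gamma^tX)$. The sequence $V(z_k)$ is a martingale, and $|V(z_k)-\mathsf U|\le2\gamma^kH/\eps$. Hence $\E_z\mathsf U=V(z)$ and $|V(z_T)-\mathsf U|\le\tau$.

For real $b$, write $z+b=(t,s,c+\gamma^tb)$. The value $V(z+b)$ is nondecreasing in $b$. An agent at $z+b$ can copy the first $k$ greedy actions from $z$, so
\begin{equation}\label{eq:copy}
V(z+b)\ge\E_zV(z_k+\gamma^{-k}b).
\end{equation}
Define the \emph{spread} and the \emph{slope} by
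\[
W(z)=\E_z|\mathsf U-V(z)|+\rho,\qquad p(z)=V(z+1)-V(z)+\rho .
\]
By \eqref{eq:copy} and monotonicity, $p(z_k)$ is a supermartingale.

Call $z'=(t',s',c')$ a \emph{$b$-neighbor} of $z$ if $t'\in\{t,t+1\}$ and $|c'-c|\le b\gamma^t$. The state $s'$ is arbitrary. Every $z^o$ is a $1$-neighbor of $z$, even if $o$ has probability zero.

\subsection{Comparing neighboring positions}

\begin{lemma}\label{lem:move}
There is a number $B$ with $4\le B\lesssim1$ such that, for every position $z$ and every $2$-neighbor $z'$,
\[
|V(z')-V(z)|\lesssim V(z)-V(z-B)+\tau .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an upper bound on the return.}
Let $v(s)$ be the optimal expected return from $s$, and let $\bar v=\max_sv(s)\le H$. Travel to a maximizing state and act optimally from there. By (A2) and $\gamma^k\ge1-k/H$, this shows that $v(s)\ge\bar v-D$.

Under any policy, let $\xi_k$ be $R_k+\gamma v(s_{k+1})$ minus its conditional mean given the history and the action. The Bellman equation gives
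\begin{equation}\label{eq:bellman}
R_k+\gamma v(s_{k+1})-v(s_k)\le\xi_k,
\end{equation}
with equality under a stationary policy that maximizes expected return. Conditionally, $\xi_k$ lies in an interval of length $2D$, and its variance is at least $\sigma^2$ by (A3). Sum \eqref{eq:bellman} with weights $\gamma^k$ and apply the Azuma--Hoeffding inequality. For every policy and initial state,
\[
\PP(X>\bar X)\le\tau,\qquad\text{where }\bar X=\bar v+D\sqrt{2H\ell}\le2H .
\]

\emph{Step 2: the cost of changing state.}
Put $\kappa(z)=c+\gamma^t\bar X$. A step at time $t$ changes $\kappa$ by $\gamma^t(R_t-\bar X/H)\ge-2\gamma^t$. By (A2) and Markov's inequality, applied to $\ell$ blocks of $3D$ steps, any prescribed state can be reached within $J=3D\ell$ steps with probability at least $1-\tau$.

We claim that any two positions $\zeta_1,\zeta_2$, with times $t_1\ge t_2$, satisfy
\begin{equation}\label{eq:ceiling}
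\kappa(\zeta_1)\ge\kappa(\zeta_2)+2J\gamma^{t_1}
\quad\Longrightarrow\quad V(\zeta_1)\ge V(\zeta_2)-2\tau .
\end{equation}
From $\zeta_1$, travel to the state of $\zeta_2$. Except with probability $\tau$, we arrive at some time $t_3\ge t_2$ with $\kappa\ge\kappa(\zeta_2)$. Then act as the greedy policy would from $\zeta_2$, and let $X$ be the subsequent return. On $\{X\le\bar X\}$, the total reward is at least
\[
\kappa(\zeta_2)-\gamma^{t_3}(\bar X-X)\ \ge\ \kappa(\zeta_2)-\gamma^{t_2}(\bar X-X).
\]
The right side is the total that the same outcomes give from $\zeta_2$. This proves \eqref{eq:ceiling}.

A $2$-neighbor satisfies $|\kappa(z')-\kappa(z)|\le4\gamma^t$. Thus $V(z')\ge V(z-B)-2\tau$ for every $B\ge2J+4$, which proves one direction.

\emph{Step 3: getting ahead by chance.}
From $z$, follow the stationary policy that maximizes expected return for $j$ steps, where $j\lesssim1$ is chosen below. Let $\zeta$ be the position reached, and put $G=\sum_{k<j}\gamma^k\xi_k$. Equality in \eqref{eq:bellman} gives
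\[
\gamma^{-t}\big(\kappa(\zeta)-\kappa(z)\big)
=\sum_{k<j}\gamma^kR_k-(1-\gamma^j)\bar X
\ge G-D-jD\sqrt{2\ell/H}\ge G-2D .
\]
We have $\E G=0$ and $\sigma^2j/2\le\E G^2\le D^2j$. The Azuma--Hoeffding inequality also gives $\E G^4\le16D^4j^2$. By H\"older's inequality,
\[
\E\max(G,0)=\tfrac12\E|G|\ge\frac{(\E G^2)^{3/2}}{2(\E G^4)^{1/2}}\ge\frac{\sigma^3\sqrt j}{24D^2}.
\]
Let $j$ be the least integer with $\sigma^3\sqrt j/(48D^2)\ge2D+2J+4$. The Paley--Zygmund inequality, applied to $\max(G,0)$, yields
\[
q_0:=\PP(G\ge2D+2J+4)\ge(\sigma/D)^6/2304 .
\]
On this event, \eqref{eq:ceiling} gives $V(\zeta)\ge V(z')-2\tau$.

Set $B=2j+2J+4$. We always have $\kappa(\zeta)\ge\kappa(z)-2j\gamma^t$, and hence $V(\zeta)\ge V(z-B)-2\tau$. Therefore
\[
V(z)\ge\E V(\zeta)\ge q_0V(z')+(1-q_0)V(z-B)-2\tau .
\]
Since $1/q_0\lesssim1$, rearranging proves the other direction.
\end{proof}

\subsection{Approximate convexity}

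In the next proof, an agent hides a private debt or credit in the reward noise. The idea of concealing private information in noise is familiar from repeated games \cite{AM} and from Kyle's trading model \cite{Kyle}.

\begin{lemma}\label{lem:convex}
For every position $z$ and all $a,b\in(0,B]$,
\[
b\big(V(z)-V(z-a)\big)\le a\big(V(z+b)-V(z)\big)+O^*\big(W(z)/H\big).
\]
\end{lemma}

\begin{proof}
Let $y_0\in\{-a,b\}$ be random with mean zero. Since $a+b\lesssim1$, it suffices to prove
\begin{equation}\label{eq:jensen}
\E V(z+y_0)\ge V(z)-O^*\big(W(z)/H\big).
\end{equation}

\emph{Step 1: reporting rewards.}
For each state-action pair, define on the support of its outcome law
\[
\chi(r,s')=\frac{r-\E[R\mid s']}{\E\operatorname{Var}(R\mid s')} .
\]
Then $|\chi|\le\sigma^{-2}$, $\E[\chi\mid s']=0$ and $\E[R\chi]=1$. For $|h|\le\sigma^2/2$, the law $(1+h\chi)P$ has the same next-state marginal as $P$, and its mean reward is larger by $h$.

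After observing $(R,s')\sim P$, the agent can use a maximal coupling, conditional on $s'$, to draw a \emph{report} $\widetilde R$ such that
\begin{equation}\label{eq:report}
(\widetilde R,s')\sim(1+h\chi)P,\qquad
\PP(R\ne\widetilde R\mid\widetilde R,s')=1-\frac{\min(1,1+h\chi)}{1+h\chi}\le\frac{|h|}{\sigma^2}.
\end{equation}

The agent starts at $z+y_0$. For $T$ steps it acts as the greedy policy would from $z$, had the reports been the true rewards. It keeps an account $y_k$ and uses $h=y_k/H$ at step $k$. With $B'=2B+100\ell^2/\sigma^2$, the update is
\[
y_{k+1}=\begin{cases}(y_k+R_k-\widetilde R_k)/\gamma&\text{if }|y_k|\le B',\\ y_k&\text{otherwise.}\end{cases}
\]
In the first case,
\begin{equation}\label{eq:increment}
y_{k+1}-y_k=(y_k/H+R_k-\widetilde R_k)/\gamma .
\end{equation}
So $(y_k)$ is a martingale with increments bounded by $3$. In particular $|y_k|\le B'+3$, and $|h|\le\sigma^2/2$ throughout. Each increment has conditional variance at most $4B'/(H\sigma^2)$. Freedman's inequality, with $x=B'/2$ and $v=12B'\ell/\sigma^2$, gives
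\[
\PP\big(\max_{k\le T}|y_k|>B'\big)\le2\exp\big(-B'\sigma^2/(100\ell)\big)\le2\tau .
\]
Outside this event,
\begin{equation}\label{eq:account}
y_0+\sum_{k<T}\gamma^kR_k=\sum_{k<T}\gamma^k\widetilde R_k+\gamma^Ty_T .
\end{equation}

\emph{Step 2: the reports reveal little.}
Let $\F_k$ be generated by the first $k$ reported outcomes. Put $m_k=\E[y_k\mid\F_k]$, and let $\chi_k$ be the value of $\chi$ at the outcome reported in step $k$. The sequence $(m_k)$ is a martingale with $m_0=0$.

Given $\F_k$, the next reported outcome has law $(1+m_k\chi/H)P$. By Bayes' rule, observing it reweights the conditional law of $y_k$ by the factor
\[
\frac{1+y_k\chi_k/H}{1+m_k\chi_k/H}=1+O^*(1/H).
\]
Thus $\E[y_k\mid\F_{k+1}]-m_k=O^*(1/H)$. Equations \eqref{eq:report} and \eqref{eq:increment} give $\E[y_{k+1}-y_k\mid\F_{k+1},y_k]=O^*(1/H)$. Consequently
\begin{equation}\label{eq:filter}
|m_{k+1}-m_k|\lesssim1/H .
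\end{equation}

Let $\widetilde\PP$ be the law of the $T$ reported outcomes, with $y_0$ averaged out. Let $\PP_z$ be the law of the first $T$ outcomes under the greedy policy from $z$. Regard $m_k$ as a function of the outcome sequence. The two laws have the same support, and
\[
Z:=\frac{d\widetilde\PP}{d\PP_z}=\prod_{k<T}(1+m_k\chi_k/H).
\]

The increments of $m_k$ have conditional mean zero under $\widetilde\PP$. Under $\PP_z$ their conditional means are $O^*(H^{-2})$, by \eqref{eq:filter} and because the one-step densities differ by $O^*(1/H)$. The Azuma--Hoeffding inequality gives a number
\[
m_*\lesssim\sqrt{T\ell}/H+T/H^2\lesssim H^{-1/2}
\]
such that $\max_{k\le T}|m_k|\le m_*$ with probability at least $1-2\tau$ under either law.

Next consider the terms $\mathbf 1\{|m_k|\le m_*\}\log(1+m_k\chi_k/H)$. They are $O^*(H^{-3/2})$. The conditional mean of $\chi_k$ is zero under $\PP_z$ and $O^*(|m_k|/H)$ under $\widetilde\PP$, so the terms have conditional means $O^*(H^{-3})$ under both laws. A second application of the Azuma--Hoeffding inequality shows that
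\begin{equation}\label{eq:lr}
|Z-1|\lesssim\sqrt{T\ell}\,H^{-3/2}+TH^{-3}\lesssim1/H
\end{equation}
outside an event of probability at most $4\tau$ under either law.

\emph{Step 3: comparing utilities.}
For an outcome sequence with rewards $r_k$, put
\[
\Phi=U\Big(c+\gamma^t\sum_{k<T}\gamma^kr_k\Big)-V(z).
\]
Then $|\Phi|\le1$. By \eqref{eq:small}, $|\E_z\Phi|\le\tau$ and $\E_z|\Phi|\le W(z)$. From \eqref{eq:lr},
\[
|\widetilde\E\Phi-\E_z\Phi|\le O^*(1/H)\,\E_z|\Phi|+8\tau\lesssim W(z)/H .
\]
By \eqref{eq:account}, \eqref{eq:small} and $|y_T|\le H$, the agent's true expected utility is at least $V(z)+\widetilde\E\Phi-3\tau$. It is also at most $\E V(z+y_0)$. This proves \eqref{eq:jensen}.
\end{proof}

\subsection{The slope controls the spread}

\begin{lemma}\label{lem:slope}
For every position $z$:
\begin{enumerate}
\item[(i)] $W(z)\lesssim\sqrt H\,p(z)$;
\item[(ii)] every $1$-neighbor $z'$ satisfies $|V(z')-V(z)|\lesssim p(z)$ and $p(z')\lesssim p(z)$;
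\item[(iii)] $\eps\,p(z)\lesssim V(z+\eps/2)-V(z)+\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Combine Lemma~\ref{lem:move} with Lemma~\ref{lem:convex} for $a=B$ and $b=1$. Every $2$-neighbor $z'$ satisfies
\begin{equation}\label{eq:onestep}
|V(z')-V(z)|\lesssim p(z)+W(z)/H .
\end{equation}

(i) Run the greedy policy from $z$. The process $F_k=\E_{z_k}|\mathsf U-V(z)|+\rho$ is a martingale with $F_0=W(z)$ and $W(z_k)\le2F_k$. Both $F_k$ and the supermartingale $p(z_k)$ take values in $[\rho,2]$. Davis's inequality, \eqref{eq:onestep} and \eqref{eq:max} give
\[
\E_z|V(z_T)-V(z)|\lesssim\sqrt T\;\E_z\max_{k<T}\big(p(z_k)+F_k/H\big)
\lesssim\sqrt H\,p(z)+W(z)/\sqrt H .
\]
The left side is at least $W(z)-\rho-\tau$, and $\rho+\tau\le2p(z)$. The coefficient of $W(z)$ on the right is $O^*(H^{-1/2})\le1/2$. Moving that term to the left proves (i).

(ii) By (i), the right side of \eqref{eq:onestep} is $O^*(p(z))$. Apply this to $z'$ and $z'+1$, both of which are $2$-neighbors of $z$.

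(iii) Put $p^-(z)=p(z-1)=V(z)-V(z-1)+\rho$. By (ii), $p^-\lesssim p\lesssim p^-$. Let $h=\lceil H\rceil$ and $\lambda=\gamma^{-h}\in[e,4]$. Apply Lemma~\ref{lem:convex} at $z-1$ with $a=\lambda-1$ and $b=1$, and bound $W(z-1)$ using (i). At every position this gives
\[
V(z)-V(z-\lambda)+\rho\le\lambda p^-(z)+O^*(H^{-1/2})\,p^-(z)\le\lambda(1+1/\ell)\,p^-(z).
\]
Now use \eqref{eq:copy} with $b=-1$:
\[
p^-(z)\le\E_z\big[V(z_h)-V(z_h-\lambda)+\rho\big]\le\lambda(1+1/\ell)\,\E_zp^-(z_h).
\]
Let $k$ be the least integer with $\lambda^k\eps/2\ge1$. Then $k\le\ell$ and $\lambda^k\le8/\eps$. Iterating $k$ times yields $p^-(z)\le(8e/\eps)\,\E_zp^-(z_{kh})$. Finally, \eqref{eq:copy} with $b=\eps/2$ gives
\[
V(z+\eps/2)-V(z)+\rho\ge\E_zp(z_{kh}).
\]
The last two bounds and $p^-\lesssim p\lesssim p^-$ prove (iii).
\end{proof}

\subsection{Changing the model}

Fix a deterministic policy, and put $\bar P=(\sqrt P+\beta)^2$ entrywise. For a function $\phi$ of the first $T$ outcomes, let $\bar\E\phi$ be its sum over all outcome sequences with weights $\prod_{k<T}\bar P(o_k\mid s_k,a_k)$. Let $\bar\E_k\phi$ be the same sum with the $k$th factor replaced by $1/d$. Define
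\[
\|\phi\|=\bar\E|\phi|+\frac1T\sum_{k<T}\bar\E_k|\phi| .
\]
This quantity is linear in $|\phi|$ and does not depend on the kernel $Q$ below.

\begin{lemma}\label{lem:change}
If $|\phi|\le1$ and $|\sqrt Q-\sqrt P|\le\beta$ entrywise, then
\[
|\E_Q\phi-\E_P\phi|\le6\beta\sqrt{dT\ell}\;(\|\phi\|+\tau).
\]
\end{lemma}

\begin{proof}
For $\theta\in(0,1)$, let $P_\theta=(1-\theta)P+\theta Q\le\bar P$ and $\vartheta=\min(\theta,1-\theta)$. Let $g_k$ be the value of $(Q-P)/P_\theta$ at step $k$. Under $P_\theta$ the $g_k$ are martingale differences, and
\[
\frac{d}{d\theta}\E_\theta\phi=\E_\theta[\phi S],\qquad S=\sum_{k<T}g_k .
\]
In each entry with $P_\theta>0$,
\[
(Q-P)^2/P_\theta\le\beta^2(\sqrt Q+\sqrt P)^2/P_\theta\le2\beta^2/\vartheta .
\]
With $\Sigma=\sum_{k<T}\big(g_k^2+\E_\theta[g_k^2\mid\text{past}]\big)$, it follows that
\[
\E_\theta\big[|\phi|\,\Sigma\big]\le\frac{2\beta^2d}{\vartheta}\Big(\sum_{k<T}\bar\E_k|\phi|+T\,\bar\E|\phi|\Big)=\frac{2\beta^2dT}{\vartheta}\|\phi\| .
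\]

As in \cite{BT}, the inequality $e^{x-x^2/2}\le1+x+x^2/2$, applied one step at a time, gives $\E_\theta e^{\pm\lambda S-\lambda^2\Sigma/2}\le1$ for every $\lambda>0$. So $Y=\lambda|S|-\lambda^2\Sigma/2$ satisfies $\E_\theta e^Y\le2$. Since $Y\le\ell+e^{Y-\ell}$,
\[
\E_\theta|\phi S|\le\frac{\ell\|\phi\|+2\tau}{\lambda}+\frac{\lambda\beta^2dT}{\vartheta}\|\phi\| .
\]
For $\lambda=\sqrt{\vartheta\ell/(\beta^2dT)}$, this is at most $2\beta\sqrt{dT\ell/\vartheta}\,(\|\phi\|+\tau)$. Integrate over $\theta$, using $\int_0^1\vartheta^{-1/2}d\theta=2\sqrt2$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:transfer}}

\begin{proof}
We use the duality between stochastic dominance and expected utility (cf.\ \cite{DR}). Here the opponent may choose a different kernel for each threshold.

\emph{Step 1: a game.}
Let $\phi_x$ equal $0$ on $(-\infty,x-\eps/2]$, equal $1$ on $[x,\infty)$, and be linear in between. With $X_T=\sum_{k<T}\gamma^kR_k\le X$,
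\[
\mathbf 1\{X>x\}\le\phi_x(X),\qquad \phi_x(X_T+\eps/2)\le\mathbf 1\{X>x-\eps\}.
\]
It therefore suffices to find a mixture $\pi'$ of deterministic $T$-step policies such that
\begin{equation}\label{eq:game}
\E_Q^{\pi'}\phi_x(X_T+\eps/2)\ge\E_P^\pi\phi_x(X)-\alpha
\end{equation}
for every admissible pair $(x,Q)$.

The mixtures form a finite-dimensional simplex, and each constraint is closed and linear. By compactness, it is enough to satisfy any finite family of constraints $(x_i,Q_i)$. By von Neumann's minimax theorem, it is then enough to satisfy their average under an arbitrary probability vector $(\nu_i)$.

Fix such a vector and put $U=\sum_i\nu_i\phi_{x_i}$. Let $z=(0,s_0,0)$ and $z_0=z+\eps/2$. Take $\pi'$ to be the greedy policy from $z_0$. Since $\E_P^\pi U(X)\le V(z)$, it remains to show that
\begin{equation}\label{eq:goal}
\sum_i\nu_i\,\E_{Q_i}^{\pi'}\phi_{x_i}(X_T+\eps/2)\ge V(z)-\alpha .
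\end{equation}

\emph{Step 2: the loss from the different kernels.}
If every $Q_i$ were $P$, the left side of \eqref{eq:goal} would be at least $V(z_0)-\tau$. Choose a number $m$ with $U(m)=V(z_0)$, and put
\[
\psi_i=\phi_{x_i}(X_T+\eps/2)-\phi_{x_i}(m).
\]
On each outcome sequence all the $\psi_i$ have the same sign, because all the $\phi_{x_i}$ are nondecreasing. Hence
\[
\sum_i\nu_i|\psi_i|=\Psi:=|U(X_T+\eps/2)-V(z_0)| .
\]
By Lemma~\ref{lem:change}, replacing $P$ by the kernels $Q_i$ loses at most
\begin{equation}\label{eq:loss}
\sum_i\nu_i\,\big|\E_{Q_i}^{\pi'}\psi_i-\E_P^{\pi'}\psi_i\big|\le6\beta\sqrt{dT\ell}\;(\|\Psi\|+\tau).
\end{equation}

\emph{Step 3: bounding $\|\Psi\|$.}
For a position $\zeta$, define
\[
L(\zeta)=\E_\zeta|\mathsf U-V(z_0)|+\sqrt H\,p(\zeta).
\]
Under $P$ and the greedy policy, $L$ is a supermartingale from every starting position. By \eqref{eq:small} and $p\ge\rho$, we have $\Psi\le L(z_T)$ on every outcome sequence. For every outcome $o$, parts (i) and (ii) of Lemma~\ref{lem:slope} give
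\[
L(\zeta^o)\le W(\zeta^o)+|V(\zeta^o)-V(\zeta)|+|V(\zeta)-V(z_0)|+\sqrt H\,p(\zeta^o)\lesssim L(\zeta).
\]
Each row of $\bar P-P$ is nonnegative and sums to at most $2\beta\sqrt d+d\beta^2\le3\beta\sqrt d$. So, for the greedy action,
\[
\sum_o\bar P(o)L(\zeta^o)\le\big(1+O^*(\beta\sqrt d)\big)L(\zeta)\le(1+1/T)L(\zeta),
\qquad
\frac1d\sum_oL(\zeta^o)\lesssim L(\zeta).
\]
Iterating over $T$ steps gives $\|\Psi\|\lesssim L(z_0)$. Lemma~\ref{lem:slope} gives $L(z_0)\lesssim\sqrt H\,p(z_0)\lesssim\sqrt H\,p(z)$.

\emph{Step 4: the shift pays for the loss.}
By Step 3 and Lemma~\ref{lem:slope}(iii), the right side of \eqref{eq:loss} is at most
\[
O^*(\beta\sqrt d\,H)\,p(z)\le O^*(\beta\sqrt d\,H/\eps)\,\big(V(z_0)-V(z)+\rho\big)\le V(z_0)-V(z)+\rho .
\]
The left side of \eqref{eq:goal} is thus at least $V(z)-\rho-\tau\ge V(z)-\alpha$.
\end{proof}

\section{Proofs for the sample complexity result}\label{app:main}

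\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The binary relative entropy satisfies $\mathrm{kl}(p',p)\ge(\sqrt{p'}-\sqrt p)^2$. By the Chernoff bound, each entry satisfies $|\widehat P^{1/2}-P^{1/2}|\le\sqrt{\iota/n}$ with probability at least $1-2e^{-\iota}$. Hence $P\in\cQ$ with probability at least $1-\delta$. This event does not involve the utilities or the weights, and on it $\C^*\ge\C_P(\widehat\pi)\ge\widehat\C$.

On the same event, every $Q\in\cQ$ satisfies $|\sqrt Q-\sqrt P|\le\beta:=2\sqrt{\iota/n}$. Apply Theorem~\ref{thm:transfer} to an optimal policy $\pi$. Let $X$ be its return under $P$, and let $X'$ be the return of $\pi'$ under any $Q\in\cQ$. By \eqref{eq:dom} and its left limits, for all $x$,
\[
\PP(X'+\eps>x)\ge\PP(X>x)-\alpha,\qquad \PP(X'+\eps<x)\le\PP(X<x)+\alpha .
\]
The strict superlevel sets of $u^+$ and $u^-$ are right and left half-lines, respectively, unless they are empty or all of $\R$. Comparing the integrands of \eqref{eq:cpt} on $[0,M]$ gives
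\[
\C(X'+\eps)\ge\C(X)-2M\omega_w(\alpha).
\]
Since $|u^\pm(X'+\eps)-u^\pm(X')|\le\omega_u(\eps)$, we also have $\C(X')\ge\C(X'+\eps)-2\omega_u(\eps)$. The policy $\pi'$ is the same for all $Q\in\cQ$, so the lower bound on $\widehat\C$ follows.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:weights}}

\begin{proof}
Here $M\le H$ and $\omega_u(\eps)\le\eps$, so it suffices to choose $\alpha$ with $\omega_w(\alpha)\le\eps/H$. H\"older weights of order $\eta$ have $\omega_w(\alpha)=O(\alpha^\eta)$. For CVaR, $\omega_w(\alpha)\le\alpha/\alpha_0$. The Prelec weight is concave on $[0,1/e]$ and convex on $[1/e,1]$. For $\alpha\le1/e$ it therefore satisfies
\[
\omega_w(\alpha)\le w(\alpha)+1-w(1-\alpha)\le\exp\big(-(\log\tfrac1\alpha)^\eta\big)+(2\alpha)^\eta .
\]
In each case we can take $\log(1/\alpha)=O(\Lambda)$, and then $\Gamma=O(D\Lambda/\sigma)$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

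Propositions~\ref{prop:pred} and~\ref{prop:need} use one pair of MDPs, $P_1$ and $P_2$. The states are \emph{good}, which is the initial state, and \emph{bad}. The reward is
\[
R_t=\tfrac12\big(\mathbf 1\{s_t=\text{good}\}+b_t\big),
\]
where the $b_t$ are independent fair bits. Action $3$ switches the state. Actions $1$ and $2$ keep the state, except that in $P_i$, action $i$ moves good to bad with probability $q$. Thus $D=1$ and $\sigma=1/4$.

Each sample can be coupled across the two MDPs so that it agrees with probability at least $1-q$. With at most $1/(4q)$ samples, the output laws of any learner are within total variation distance $1/4$. Two disjoint sets of outputs therefore cannot have probability at least $3/4$ under $P_1$ and $P_2$, respectively.

Let $X^\circ=\frac12\sum_t\gamma^t(1+b_t)$. Every policy has $X\le X^\circ$ pathwise, and always playing action $3-i$ in $P_i$ gives equality. Hence $\C^*=\C(X^\circ)$. The variable $X^\circ$ is symmetric about $3H/4$, and Hoeffding's inequality gives $\PP(u^-(X^\circ)>H/8)\le e^{-H/8}$.

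Suppose that, on an event of probability at least $q/2$ that is independent of the bits, the state is bad at all times $t\ge1$. On that event $X\le X^\circ-H/4$, so $\PP(u^-(X)\ge H/4)\ge q/4$. Compare the loss integrands on $(H/8,H/4)$, and use $X\le X^\circ$ elsewhere. This gives
\begin{equation}\label{eq:gap}
\C(X)\le\C(X^\circ)-\Delta_q .
\end{equation}

\subsection*{Proof of Proposition~\ref{prop:pred}}
\begin{proof}
Take the policy that always plays action $1$. Its return is $X^\circ$ in $P_2$, while \eqref{eq:gap} holds in $P_1$. No number is at distance less than $\Delta_q/2$ from both CPT-values.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:need}}
\begin{proof}
No policy chooses each of actions $1$ and $2$ with probability greater than $1/2$ at time $0$. So, in one of the two MDPs and with probability greater than $1/4$, the learner returns a policy with $\PP(s_1=\text{bad})\ge q/2$. The event $\{s_1=\text{bad}\}$ is independent of the bits. The same holds after each modification below.

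(i) Delete action $3$. The bad state is then absorbing, and \eqref{eq:gap} applies.

(ii) Replace every bit by the constant $1/2$. Then $\C^*=0$, there are no gains, and $u^-(X)\ge\gamma/2\ge1/4$ whenever $s_1$ is bad. Thus $\C(X)\le-w^-(q/2)/4$.

(iii) Keep the original MDPs. With probability at least $2^{-k}q/2$, the state $s_1$ is bad and the first $k$ bits are zero. Since $\gamma^kH/2\le1/8$, on this event $X\le H/2-1/8$ and $u^-(X)\ge H/4+1/8$. On the other hand, $u^-(X^\circ)\le H/4$ surely. Comparing the loss integrands on $(H/4,H/4+1/8)$ gives the stated gap.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:rate}}
\begin{proof}
Let the two actions have Bernoulli rewards with means $1/2+h$ and $1/2-h$, where $h=2\eps/H$. The second MDP exchanges the actions. Each sample contributes relative entropy at most $16h^2$. By Pinsker's inequality, $t$ adaptive samples give total variation distance at most $3h\sqrt t$.

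For any policy, the suboptimalities in the two MDPs therefore sum to at least
\[
2h\sum_{t\ge0}\gamma^t(1-3h\sqrt t)\ge2hH(1-3h\sqrt H)>2\eps .
\]
No policy is $\eps$-optimal in both. A successful learner with $N$ samples must then have $3h\sqrt N\ge1/2$, which is the claimed bound.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AM} R.~J. Aumann and M.~Maschler. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem{BMSX} O.~Bastani, Y.~J. Ma, E.~Shen and W.~Xu. Regret bounds for risk-sensitive reinforcement learning. \emph{NeurIPS}, 2022.
\bibitem{BR} N.~B\"auerle and U.~Rieder. More risk-sensitive Markov decision processes. \emph{Math. Oper. Res.} 39, 2014.
\bibitem{BT} B.~Bercu and A.~Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.} 18, 2008.
\bibitem{Chen} Y.~Chen. Continuity-free near-minimax leading-order regret for CVaR-UCBVI. arXiv:2608.28960, 2026.
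\bibitem{Davis} B.~Davis. On the integrability of the martingale square function. \emph{Israel J. Math.} 8, 1970.
\bibitem{DR} D.~Dentcheva and A.~Ruszczy\'nski. Optimization with stochastic dominance constraints. \emph{SIAM J. Optim.} 14, 2003.
\bibitem{Freedman} D.~A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3, 1975.
\bibitem{HLL} Z.~Huang, H.~Lam and Z.~Liu. Propagation of input tail uncertainty in rare-event estimation: a light versus heavy tail dichotomy. arXiv:2401.00172.
\bibitem{Iyengar} G.~Iyengar. Robust dynamic programming. \emph{Math. Oper. Res.} 30, 2005.
\bibitem{JOA} T.~Jaksch, R.~Ortner and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{JMLR} 11, 2010.
\bibitem{Kyle} A.~S. Kyle. Continuous auctions and insider trading. \emph{Econometrica} 53, 1985.
\bibitem{LB} O.~Lepel and A.~Barakat. Policy gradients for cumulative prospect theory in reinforcement learning. \emph{TMLR}, 2026. arXiv:2410.02605.
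\bibitem{NE} A.~Nilim and L.~El~Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Oper. Res.} 53, 2005.
\bibitem{PB} Prashanth L.A. and S.~P. Bhat. A Wasserstein distance approach for concentration of empirical risk estimates. \emph{JMLR} 23, 2022.
\bibitem{PJFMS} Prashanth L.A., C.~Jie, M.~Fu, S.~Marcus and Cs.~Szepesv\'ari. Cumulative prospect theory meets reinforcement learning: prediction and control. \emph{ICML}, 2016. arXiv:1506.02632.
\bibitem{Prelec} D.~Prelec. The probability weighting function. \emph{Econometrica} 66, 1998.
\bibitem{TPVL} J.~Tarbouriech, M.~Pirotta, M.~Valko and A.~Lazaric. A provably efficient sample collection strategy for reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem{TK} A.~Tversky and D.~Kahneman. Advances in prospect theory: cumulative representation of uncertainty. \emph{J. Risk Uncertain.} 5, 1992.
\bibitem{WKS} K.~Wang, N.~Kallus and W.~Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. \emph{ICML}, 2023.
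\bibitem{ZC} M.~Zurek and Y.~Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. \emph{NeurIPS}, 2024.
\end{thebibliography}

\end{document}
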